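# A SHORT CONVERGENCE PROOF FOR THE ALTERNATING CQ-ALGORITHM VIA ALTERNATING PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split equality problem asks for $x\in C$ and $y\in Q$ with $Ax=By$, where $C,Q$ are closed convex sets and $A,B$ are bounded linear operators between real Hilbert spaces. Moudafi proved that his alternating CQ-algorithm converges weakly to a solution, provided that one exists and that the step sizes are positive, nondecreasing and have a limit below $\min(\|A\|^{-2},\|B\|^{-2})$. We show that, for such step sizes, the algorithm is exactly the method of alternating projections onto two fixed convex sets in a product space, taken with respect to a nonincreasing sequence of norms. The whole theorem then follows from the classical argument for alternating projections, which we include. The proof also gives Moudafi's extension to firmly quasi-nonexpansive mappings under his demiclosedness assumption.

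*2020 Mathematics Subject Classification.* Primary 47J25, 65K10; Secondary 47H09, 90C25.

*Key words and phrases.* Split equality problem, CQ-algorithm, alternating projections, Fejér monotonicity, firmly quasi-nonexpansive mapping.

## 1. Introduction and Preliminaries

Problems in image reconstruction, radiation therapy planning and domain decomposition often involve two unknowns, each with its own convex constraint, linked by a linear equation. Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. The *split equality problem* is to find a point of

$$\Gamma=\{(x,y)\in C\times Q:\ Ax=By\}. \tag{SEP}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [7], for which Byrne [5] devised the CQ-algorithm. For general $B$, Moudafi [11] proposed to start from any $(x_0,y_0)\in H_1\times H_2$ and iterate

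$$\begin{cases}x_{k+1}=P_C(u_k), & u_k:=x_k-\gamma_kA^*(Ax_k-By_k),\\ y_{k+1}=P_Q(v_k), & v_k:=y_k+\gamma_kB^*(Ax_{k+1}-By_k).\end{cases} \tag{ACQA}$$

His main theorem [11, Theorem 2.1] assumes that $(\gamma_k)$ is nondecreasing and lies in $(\varepsilon,\min(1/\lambda_A,1/\lambda_B)-\varepsilon)$ for some $\varepsilon>0$. Here $\lambda_A=\|A\|^2$ and $\lambda_B=\|B\|^2$ are the spectral radii of $A^*A$ and $B^*B$. We write this assumption in the equivalent form

$$0<\gamma_0\le\gamma_1\le\cdots,\qquad \gamma_\infty:=\lim_k\gamma_k<\infty,\qquad \delta:=\gamma_\infty^{-1}-\max(\|A\|^2,\|B\|^2)>0. \tag{1.1}$$

(If $A=B=0$, the step sizes do not affect the iterates and may be replaced by $1$.)

The proof in [11] estimates each half of (ACQA) separately and then rearranges the cross terms to obtain a decreasing quantity. Further algorithms for (SEP) and other step size rules appear in [6, 16, 17]. Our purpose is to remove these estimates. We record the most recently computed image, $Ax$ or $By$, as a third coordinate. The iteration becomes

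$$(x_k,\,y_k,\,By_k)\ \longmapsto\ (x_{k+1},\,y_k,\,Ax_{k+1})\ \longmapsto\ (x_{k+1},\,y_{k+1},\,By_{k+1}),$$

and for a suitable inner product *each arrow is a metric projection*.

We are not aware of an earlier statement of this fact, but its ingredients are known. The quadratic form $\gamma^{-1}\|x\|^2-\|Ax\|^2$ is the surrogate term used by Daubechies, Defrise and De Mol [10]. Adding such terms turns (ACQA) into an alternating proximal scheme of the kind studied by Attouch and his coauthors [1, 2]. Enlarging the space to reveal a classical method goes back at least to Pierra [15], and O'Connor and Vandenberghe [13] did so with the same quadratic form to identify the primal-dual hybrid gradient method with Douglas–Rachford splitting. Once the projections are identified, we follow the argument of Bregman [4] and Opial [14]. Combettes and Vũ [9, Theorems 3.3 and 5.1] developed that argument for varying norms. We write out the few lines needed, so Sections 2 and 3 rely on none of these papers.

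## 2. Convergence of the alternating CQ-algorithm

Recall that a point $p$ of a closed convex set $K$ is the projection of $q$ onto $K$ if and only if $\langle q-p,z-p\rangle\le0$ for all $z\in K$. Also, for any three points of a Hilbert space,

$$\langle q-p,z-p\rangle\le 0\quad\Longleftrightarrow\quad\|p-z\|^2+\|q-p\|^2\le\|q-z\|^2. \tag{2.1}$$

Beyond this, we use only that closed convex sets are weakly closed and that bounded sequences have weakly convergent subsequences.

**Theorem 2.1** (Moudafi [11]). *Suppose that $\Gamma\neq\emptyset$ and that (1.1) holds. Then every sequence $(x_k,y_k)$ produced by (ACQA) converges weakly to a point of $\Gamma$, and*

$$\|Ax_k-By_k\|\to0,\qquad\|x_{k+1}-x_k\|\to0,\qquad\|y_{k+1}-y_k\|\to0. \tag{2.2}$$

*Proof.* **Step 1: the two projections.** On $H=H_1\times H_2\times H_3$ define, for $k\in\mathbb N\cup\{\infty\}$ and $z=(x,y,w)$,

$$\|z\|_k^2=\big(\gamma_k^{-1}\|x\|^2-\|Ax\|^2\big)+\big(\gamma_k^{-1}\|y\|^2-\|By\|^2\big)+\|w\|^2,$$

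and let $\langle\cdot,\cdot\rangle_k$ be the corresponding symmetric bilinear form. By (1.1),

$$\delta\big(\|x\|^2+\|y\|^2\big)+\|w\|^2\le\|z\|_\infty^2\le\|z\|_{k+1}^2\le\|z\|_k^2. \tag{2.3}$$

These bounded forms are therefore inner products, each inducing the usual topology of $H$. Consider the closed convex sets

$$\mathbf C=\{(x,y,w):x\in C,\ w=Ax\},\qquad \mathbf Q=\{(x,y,w):y\in Q,\ w=By\},$$

whose intersection is $\{(x,y,Ax):(x,y)\in\Gamma\}\ne\emptyset$. Put

$$q_k=(x_k,y_k,By_k),\qquad p_k=(x_{k+1},y_k,Ax_{k+1}),$$

so that $p_k\in\mathbf C$, $q_{k+1}\in\mathbf Q$ and

$$\begin{aligned}q_k-p_k&=(x_k-x_{k+1},\ 0,\ By_k-Ax_{k+1}),\\ p_k-q_{k+1}&=(0,\ y_k-y_{k+1},\ Ax_{k+1}-By_{k+1}).\end{aligned} \tag{2.4}$$

For $z=(x,y,Ax)\in\mathbf C$, since $x_{k+1}=P_C(u_k)$,

$$\begin{aligned}\langle q_k-p_k,z-p_k\rangle_k&=\gamma_k^{-1}\langle x_k-x_{k+1},x-x_{k+1}\rangle-\langle Ax_k-By_k,A(x-x_{k+1})\rangle\\&=\gamma_k^{-1}\langle u_k-x_{k+1},x-x_{k+1}\rangle\le0.\end{aligned} \tag{2.5}$$

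For $z=(x,y,By)\in\mathbf Q$, since $y_{k+1}=P_Q(v_k)$,

$$\begin{aligned}\langle p_k-q_{k+1},z-q_{k+1}\rangle_k&=\gamma_k^{-1}\langle y_k-y_{k+1},y-y_{k+1}\rangle+\langle Ax_{k+1}-By_k,B(y-y_{k+1})\rangle\\&=\gamma_k^{-1}\langle v_k-y_{k+1},y-y_{k+1}\rangle\le0.\end{aligned} \tag{2.6}$$

Thus, for the norm $\|\cdot\|_k$, we have $p_k=P_{\mathbf C}(q_k)$ and $q_{k+1}=P_{\mathbf Q}(p_k)$.

**Step 2: distances decrease.** Let $z\in\mathbf C\cap\mathbf Q$. Applying (2.1) to (2.5) and (2.6), and then (2.3), we get

$$\|q_{k+1}-z\|_{k+1}^2+\|q_k-p_k\|_\infty^2+\|p_k-q_{k+1}\|_\infty^2\le\|q_k-z\|_k^2.$$

Hence $\|q_k-z\|_k$ converges, $(q_k)$ is bounded, and both vectors in (2.4) tend to $0$. Their coordinates give (2.2). Since $(q_k)$ is bounded and $\gamma_k^{-1}\to\gamma_\infty^{-1}$, we have $\|q_k-z\|_k^2-\|q_k-z\|_\infty^2\to0$, so $\|q_k-z\|_\infty$ converges as well.

**Step 3: the weak limit.** A weak cluster point of $(q_k)$ is also one of $(p_k)$, so it lies in both of the weakly closed sets $\mathbf Q$ and $\mathbf C$. If $z$ and $z'$ are two such points, then by Step 2

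$$2\langle q_k,z-z'\rangle_\infty=\|q_k-z'\|_\infty^2-\|q_k-z\|_\infty^2+\|z\|_\infty^2-\|z'\|_\infty^2$$

converges. Its limit equals both $2\langle z,z-z'\rangle_\infty$ and $2\langle z',z-z'\rangle_\infty$, so $z=z'$. The bounded sequence $(q_k)$ therefore converges weakly to a point of $\mathbf C\cap\mathbf Q$, and $(x_k,y_k)$ converges weakly to a point of $\Gamma$. $\square$

**Remark 2.2.** For $z=(x,y,Ax)\in\mathbf C\cap\mathbf Q$,

$$\gamma_k\|q_k-z\|_k^2=\|x_k-x\|^2+\|y_k-y\|^2-\gamma_k\|Ax_k-Ax\|^2. \tag{2.7}$$

The right side is Moudafi's Lyapunov function $\Gamma_k(x,y)$. In [11], its decrease comes from expanding two firm nonexpansiveness inequalities, bounding two gradient terms by spectral radii, and matching the cross terms through two further identities. Asymptotic regularity then needs another estimate, and the cluster points are located using maximal monotonicity of normal cones.

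Here (2.7) is a scaled squared distance, and that distance decreases because the steps are projections. The limits (2.2) are read from the coordinates of the displacements, and no monotone operator theory is needed. Each hypothesis also has a plain meaning: the upper bound on the step sizes makes $\|\cdot\|_k$ a norm, and their monotonicity makes these norms nonincreasing.

## 3. From projections to split fixed-point problems

Following the work of Censor and Segal [8] on the case $B=I$, Moudafi also replaced the projections by mappings $U:H_1\to H_1$ and $T:H_2\to H_2$. The problem becomes

$$\text{find } x\in\operatorname{Fix}U,\ y\in\operatorname{Fix}T\ \text{ with }\ Ax=By, \tag{3.1}$$

and, with $u_k,v_k$ defined as in (ACQA), the iteration is

$$x_{k+1}=U(u_k),\qquad y_{k+1}=T(v_k). \tag{SCFPA}$$

The mapping $U$ is *firmly quasi-nonexpansive* if $\|Uu-x\|^2+\|u-Uu\|^2\le\|u-x\|^2$ for all $u\in H_1$ and $x\in\operatorname{Fix}U$. By (2.1), this says that

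$$\langle u-Uu,x-Uu\rangle\le0\qquad(u\in H_1,\ x\in\operatorname{Fix}U). \tag{3.2}$$

The mapping $I-U$ is *demiclosed at $0$* if $a_n\rightharpoonup x$ and $a_n-Ua_n\to0$ together imply $x\in\operatorname{Fix}U$.

**Theorem 3.1** (Moudafi [11]). *Let $U$ and $T$ be firmly quasi-nonexpansive, with $I-U$ and $I-T$ demiclosed at $0$. Suppose that (3.1) has a solution and that (1.1) holds. Then every sequence $(x_k,y_k)$ produced by (SCFPA) satisfies (2.2) and converges weakly to a solution of (3.1).*

*Proof.* Keep the notation of Section 2, with $C=\operatorname{Fix}U$ and $Q=\operatorname{Fix}T$. The equalities in (2.5) and (2.6) use only the definitions of $u_k$ and $v_k$, and the inequalities now follow from (3.2) for $U$ and $T$. Step 2 therefore holds unchanged.

Only the first sentence of Step 3 needs a new justification. Suppose that $q_{k_n}\rightharpoonup(x,y,w)$. Then $p_{k_n}$ has the same weak limit, and weak continuity of $A$ and $B$ gives $Ax=w=By$. Since both vectors in (2.4) tend to $0$ and $(\gamma_k)$ is bounded, $u_k-x_k\to0$ and $v_k-y_k\to0$. Hence $u_{k_n}\rightharpoonup x$ and $v_{k_n}\rightharpoonup y$, while by (2.2)

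$$u_k-Uu_k=u_k-x_{k+1}\to0,\qquad v_k-Tv_k=v_k-y_{k+1}\to0.$$

Demiclosedness gives $x\in C$ and $y\in Q$. Thus $(x,y,w)\in\mathbf C\cap\mathbf Q$, and the rest of Step 3 applies. $\square$

## 4. Two special cases

We return to (ACQA) and take a constant step size $\gamma_k=\gamma>0$ with $\gamma\max(\|A\|^2,\|B\|^2)<1$. The identities (2.5) and (2.6) do not require $\Gamma\ne\emptyset$. They show that

$$q_k=(P_{\mathbf Q}P_{\mathbf C})^kq_0$$

in the single Hilbert space $(H,\|\cdot\|_0)$. Classical results on alternating projections therefore apply directly.

**4.1. Affine constraints via von Neumann's theorem.** For two closed affine subspaces with a common point, alternating projections converge in norm to the projection of the starting point onto the intersection ([12], after a translation). Suppose that $C$ and $Q$ are closed affine subspaces and $\Gamma\neq\emptyset$. Then $\mathbf C$ and $\mathbf Q$ are closed affine subspaces that meet. By (2.7), $(x_k,y_k)$ converges *strongly* to the unique minimizer over $\Gamma$ of

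$$\|x-x_0\|^2+\|y-y_0\|^2-\gamma\|A(x-x_0)\|^2.$$

**4.2. Inconsistent problems via nearest pairs.** If the distance $d$ between two nonempty closed convex sets $\mathbf C,\mathbf Q$ is attained, then $(P_{\mathbf Q}P_{\mathbf C})^kq_0$ converges weakly to a point of $\mathbf Q$ at distance $d$ from $\mathbf C$; see [3]. For $p=(x,y',Ax)\in\mathbf C$ and $q=(x',y,By)\in\mathbf Q$, we have $\|p-q\|_0\ge\|Ax-By\|$, with equality exactly when $x=x'$ and $y=y'$. Nearest pairs of $\mathbf C$ and $\mathbf Q$ thus correspond to minimizers of $\|Ax-By\|$ over $C\times Q$. Consequently, if such a minimizer exists, $(x_k,y_k)$ converges weakly to one, even when $\Gamma=\emptyset$.
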